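# Nearly quadratic explicit designs with fast decoding for gap-free non-adaptive threshold group testing at every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gap-free threshold group testing, a test is positive exactly when it contains at least $\theta$ defective items. Given $n$ items and integers $1\le u\le d\le n$ and $e\ge0$, we construct one non-adaptive design that identifies every defective set $D$ with $\theta\le|D|\le d$, for every threshold $\theta\le u$, despite $e$ adversarial errors. The decoder is told neither $\theta$ nor $|D|$. For any fixed $\beta>0$, a deterministic construction uses $t=O(de\log 2u)+d^{2+\beta}\,\mathrm{polylog}\,n$ tests. A randomized construction, which succeeds with probability at least $1-1/n$, uses $t=O(d(e+d\log^2n)\log 2u)$ tests. Both are decoded in time $t\cdot\mathrm{polylog}\,n$, and no hidden constant depends on $u$. The term $de\log 2u$ is optimal for designs serving all thresholds up to $u$. For a general fixed threshold, earlier explicit designs and earlier designs with sublinear-time decoding had bounds at least cubic in $d$.

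## I. Introduction

Group testing, which goes back to Dorfman [1], asks for a set of at most $d$ defective items among $n$ items by testing pools. A classical test is positive when its pool contains a defective. In Damaschke's threshold model [2], a test is positive when the pool contains at least $u$ defectives. We study the gap-free case, where all other tests are negative. Our designs are non-adaptive, and one design must work for all defective sets.

The classical problem is well understood. Porat and Rothschild [3] construct $O(d^2\log n)$ tests deterministically. Cheraghchi and Nakos [4] give a randomized construction of the same size whose decoding time is nearly linear in the number of tests.

Much less is known for larger thresholds. For fixed $u$, Chen and Fu [5] use $O(d^{u+1}\log(n/d))$ tests. Cheraghchi [6] and D'yachkov et al. [7] show that about $d^2\log n$ tests suffice, without an efficient decoder. Cheraghchi also gives explicit designs with $d^{3+\beta}\,\mathrm{polylog}\,n$ or $d^3\,\mathrm{quasipoly}(\log n)$ tests, again for fixed $u$. When the number of defectives is known exactly, De Marco et al. [8] obtain $O(d^2u^{-1/2}\log(n/d))$ tests, also without an efficient decoder.

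Sublinear-time decoding was obtained by Bui, Kuribayashi, Cheraghchi and Echizen [9], [10]. The main result of [10] uses $d^4\,\mathrm{polylog}\,n$ tests and corrects $\Omega(d\log(n/d))$ errors. It relies on a bound from [6] whose constant depends on $u$; this factor is recorded as $(8u)^u$ in [11], [12]. For exactly $d$ defectives, no errors and fixed $u$, Bui, Chee and Vu [12] reduce the number of tests to $O(d^3\log^2n\log(n/d))$. For general $u$, their bound contains the factor $\min\{u^u,(d-u)^{d-u}\}$. The recent sharp results [13]–[15] concern random defective sets and allow a small probability of failure.

### A. Contribution

We bring the number of tests and the decoding time down to nearly quadratic in $d$, for every threshold, with a deterministic construction. The threshold may be unknown, and $u$ is then only an upper bound on it. The general result is Theorem 4, and Table I lists its two instantiations.

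**Table I.** Designs that work for all admissible defective sets. Here $\mathsf W$ is the Lambert function evaluated at $d\ln n$, $\tilde O$ hides powers of $\log n$, and $\beta>0$ is fixed. The noise parameter of [6], [10] is held constant. A dash means that no such guarantee is given.

| Scheme | Defectives | Threshold | Construction | Errors | Tests $t$ | Fast decoding |
|---|---|---|---|---|---|---|
| [7] | $\le d$ | fixed | random | – | $O(d^2\log n)$ | – |
| [8] | $=d$ | known | random | – | $O(d^2u^{-1/2}\log\frac nd)$ | – |
| [6] | $\le d$ | fixed | random | $\Omega(d\log\frac nd)$ | $O(d^2\log d\log\frac nd)$ | – |
| [6] | $\le d$ | fixed | deterministic | $\Omega(d^{2-\beta}\log n)$ | $\tilde O(d^{3+\beta})$ | – |
| [10] | $\le d$ | fixed | random | $\Omega(d\log\frac nd)$ | $O(d^4\log\frac nd\log^2n/\mathsf W^2)$ | $\tilde O(d^8)$ |
| [10] | $\le d$ | fixed | random | $\Omega(d\log\frac nd)$ | $O(d^4\log\frac nd\log^3n/\mathsf W^2)$ | $\tilde O(d^4)$ |
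| [12] | $=d$ | fixed | random | – | $O(d^3\log^2n\log\frac nd)$ | $\tilde O(d^3)$ |
| **Corollary 1** | $\le d$ | all $\theta\le u$ | deterministic | any $e$ | $O(de\log2u)+\tilde O(d^{2+\beta})$ | $\tilde O(t)$ |
| **Corollary 2** | $\le d$ | all $\theta\le u$ | random | any $e$ | $O(d(e+d\log^2n)\log2u)$ | $\tilde O(t)$ |

Theorem 5 shows that a design serving all thresholds up to $u$ needs $\Omega(de\log2u)$ tests. Both instantiations are therefore order-optimal once the error term dominates. If the threshold is known to equal $u$ and $u\le d/\log^2(2d)$, the factor $\log2u$ can be removed. For $u=\lfloor d/2\rfloor$ it is necessary in the error term even when the threshold is known.

We do not improve the noiseless existence bounds of [7], [8]. Our absolute constants are very large, so the results are asymptotic.

Several ingredients are borrowed.

- Simulating a classical test with a pool just below the threshold is due to Damaschke [2]. Cheraghchi [6] builds such pools from condensers.
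- Complementary pools are used in [9]. Growing a prefix until a count reaches its target is the idea behind Knuth's balanced codes [16].
- Repeatedly shrinking a residual comes from sparse recovery [17]. The closest version is Indyk's extractor-based algorithm [18].
- Reading the name of an isolated item from bit tests appears, for example, in [19], [20].
- Subtracting an estimate and applying classical group testing to the remainder is used in [15], where each test may choose its own threshold.

The new ingredient is the counting probe of Section IV-B. It performs this subtraction in the worst case, with a single unknown threshold, and without knowing the contents of the auxiliary pools.

### B. Organization

Section II fixes the model and states the results we cite. Section III recalls the scheme of [10]. Section IV gives our scheme, its analysis and the lower bounds. Section V lists open problems.

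## II. Preliminaries

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. Running times refer to a RAM with $O(\log(nt))$-bit words. We use the following notation.

1. $D$ is the defective set, $s=|D|$, and $w(X)=|X\cap D|$.
2. A *family* of functions is a list, possibly with repetitions. Expectations are over a uniformly chosen member.
3. Let $h:[n]\to\mathbb Z_N=\{0,\dots,N-1\}$, where $N$ is a power of two. The *bucket* at *position* $a$ is $h^{-1}(a)$.
4. For a power of two $K\le N$, split the positions into $K$ consecutive intervals of equal length. Their preimages are the *$K$-cells* of $h$.
5. $\mathrm{col}(h,X)$ is the number of elements of $X$ that share a bucket with another element of $X$. It is nondecreasing in $X$.
6. $\mathrm{dev}_K(h,X)=\sum_c\big||X\cap c|-|X|/K\big|$, where the sum is over the $K$-cells. It is nondecreasing in $K$ and vanishes for $K=1$.

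### A. Problem definition

A design is a list of $t$ subsets of $[n]$, called tests, which form the rows of a measurement matrix. At threshold $\theta\ge1$, the correct outcome of a test $T$ is positive if and only if $w(T)\ge\theta$. An adversary who knows the design and $D$ may flip up to $e$ outcomes. The decoder must return $D$.

We always assume $\theta\le s\le d$, since all sets of size below $\theta$ give the same outcomes. In the construction we also assume that $d$ and $n$ are powers of two and that $n\ge\max\{2d,4\}$. This is arranged by increasing $d$ and adding non-defective dummy items, which changes both numbers by a constant factor.

The test $[n]\setminus T$ is negative if and only if $w(T)\ge s-\theta+1$. So negating the outcomes of the complements of a list of tests gives the outcomes of that list at threshold
$$s-\theta+1.\tag{1}$$

### B. Codes and extractors

The first tool is an asymptotically good binary linear code.

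**Theorem 1** (Justesen [21]). *There are an absolute constant $\rho>0$ and an explicit map $C:\{0,1,\dots,n\}\to\{0,1\}^L$, with $L=O(\log n)$ and $C(0)=0^L$, such that encoding, and decoding from fewer than $\rho L$ errors, take time $\mathrm{polylog}\,n$.*

**Theorem 2** (Porat and Rothschild [3, Theorem 2]). *Let $q$ be a prime power, $H_q$ the $q$-ary entropy function, and $0\le\xi\le1-1/q$. If $r\le(1-H_q(\xi))M$, then a linear $[M,r,\xi M]_q$ code can be constructed deterministically in time $O(Mq^r)$.*

Let $q\ge4$ be a power of two and $\xi=1-3/q$. Then
$$1-H_q(\xi)\ge\frac{3\ln3-2}{q\ln q}\ge\frac1{q\ln q}.$$
We may therefore take $r=\lceil\log_qn\rceil$ and let $M$ be the least power of two that is at least $q\ln(nq)$. The coordinates of the code form a family $\mathcal U_q$ of $M$ functions $[n]\to\mathbb Z_q$ with
$$\Pr_{g\in\mathcal U_q}[g(j)=g(j')]\le3/q\qquad(j\ne j').\tag{2}$$

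The last tool is the strong extractor of Guruswami, Umans and Vadhan, stated here for flat sources.

**Theorem 3** ([22]). *There is an absolute constant $B$ with the following property. Let $b=\log n$ and $0<\eta<1/4$, and let $r$ be an integer with $B\log(b/\eta)\le r\le b$. Put $K=2^{\lfloor r/2\rfloor}$. There is a family of functions $f:[n]\to\mathbb Z_K$, indexed by seeds of at most $B\log(b/\eta)$ bits and computable in time $\mathrm{poly}(b,1/\eta)$, such that $\mathbb E\,\mathrm{dev}_K(f,Y)\le2\eta|Y|$ whenever $|Y|\ge2^r$.*

## III. Review of the scheme of Bui et al.

The scheme of [10] combines two matrices. In the first, every defective lies in more than $2e$ rows that contain exactly $u$ defectives. The second is $(d+1)$-disjunct. Each row of the first is intersected with all rows of the second and with their complements. When a row has exactly $u$ defectives, these tests simulate classical tests and reveal those defectives. Voting then removes the effect of errors.

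Each matrix has about $d^2$ rows, so the product has about $d^4$. Even if one classical test could be simulated by $O(u)$ threshold tests, simulating an entire disjunct matrix would cost about $ud^2$ tests.

For large thresholds, we therefore simulate only about $d$ classical tests, which gives an approximation $\hat D$. We then run group tests on the *residual* $Z=D\triangle\hat D$. As $Z$ shrinks, the tested sets may contain more defectives, and this offsets the cost of the simulation.

## IV. Proposed scheme

The scheme is built from hash functions that separate small sets and spread large sets evenly.

**Definition 1.** Let $\epsilon\le1/2$ and $1\le k\le2d$ be powers of two, and put $\lambda=16/\epsilon^2$. A family of functions $h:[n]\to\mathbb Z_{\lambda k}$ is *$(k,\epsilon)$-balanced* if:

- **(B1)** $\mathbb E\,\mathrm{col}(h,X)\le\epsilon k$ whenever $|X|\le k$;
- **(B2)** $\mathbb E\,\mathrm{dev}_K(h,X)\le\epsilon|X|$ whenever $K\le\lambda k$ is a power of two and $\max\{\epsilon k,\lambda K\}\le|X|\le2d$.

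### A. Construction of balanced families

The next lemma uses two standard techniques, repeated extraction [23] and almost-universal hashing [24]. We give the proof because one family must satisfy both conditions.

**Lemma 1.** *Fix $\epsilon$. For every integer $1\le\tau\le\lceil\log\log4d\rceil$, there is a $(k,\epsilon)$-balanced family whose size is a power of two and is at most $d^{2^{1-\tau}}(\log n)^{O(\tau)}$. Its values are computable deterministically in time $\mathrm{polylog}\,n$.*

*Proof.* We first bound the error made in refining a partition. Let $f$ and $f'$ be independent random functions with $K$ and $K'$ values. Suppose that $\mathbb E\,\mathrm{dev}_K(f,X)\le\eta_1|X|$, and that $\mathbb E\,\mathrm{dev}_{K'}(f',Y)\le\eta_2|Y|$ whenever $|Y|\ge|X|/(2K)$. Then
$$\mathbb E\,\mathrm{dev}_{KK'}((f,f'),X)\le(3\eta_1+\eta_2)|X|.\tag{3}$$
Indeed, the deviation of $(f,f')$ is at most $\mathrm{dev}_K(f,X)+\sum_c\mathrm{dev}_{K'}(f',X\cap c)$, where $c$ runs over the cells of $f$. A cell with $|X\cap c|<|X|/(2K)$ contributes at most $2|X\cap c|\le2\big||X\cap c|-|X|/K\big|$ to the sum. The remaining cells contribute at most $\eta_2|X|$ in expectation.

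Put $\kappa=\max\{0,\log(\epsilon k)\}$ and $\eta=\epsilon3^{-\tau}/8$. Start with a constant function $f$. When $f$ has $2^{\kappa-y}$ values, append an independent function from Theorem 3 with $r=y-1$. This replaces $y$ by at most $y/2+1$. Stop after $\tau$ steps, or earlier if $y-1<B\log(b/\eta)$.

The resulting $f$ has $K_1=2^{\kappa-y}$ values, where $2^y\le4k^{2^{-\tau}}+\mathrm{polylog}\,n$. By (3),
$$\mathbb E\,\mathrm{dev}_{K_1}(f,X)\le(3^\tau-1)\eta|X|\le\epsilon|X|/8\qquad\text{whenever }|X|\ge2^\kappa.\tag{4}$$

Let $K_2=\lambda k/K_1=O(2^y)$, and let $Q$ be the least power of two that is at least $\lambda K_2\log n$. Represent the items by distinct polynomials $P_j$ of degree less than $\log n$ with coefficients in $\{0,1\}$. For uniform $\alpha_1,\alpha_2\in\mathbb F_Q$, let $f'(j)$ be the first $\log K_2$ bits of $\alpha_2P_j(\alpha_1)$.

Two distinct items lie in the same $K'$-cell of $f'$ with probability at most $1/K'+1/(\lambda K_2)$. For $K'\le K_2$ and $|Y|\ge\lambda K'/2$, Cauchy–Schwarz gives
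$$\mathbb E\,\mathrm{dev}_{K'}(f',Y)^2\le K'\Big(|Y|+\frac{|Y|^2}{\lambda K_2}\Big)\le\frac{3|Y|^2}{\lambda}\le\Big(\frac{\epsilon|Y|}2\Big)^2.\tag{5}$$

Set $h=(f,f')$, with $f$ supplying the leading bits. Property (B2) follows from (4) if $K\le K_1$. Otherwise it follows from (3)–(5) with $K'=K/K_1$.

For (B1), we may assume $|X|=k$. By (4), the cells of $f$ containing more than $2k/K_1$ elements of $X$ contain at most $\epsilon k/4$ of them in expectation. Each other element collides with probability at most $(2k/K_1)(2/K_2)=4/\lambda\le\epsilon/4$.

The family has $(\log n)^{O(\tau)}Q^2$ members, as required. ∎

**Lemma 2.** *Fix $\epsilon$. One can sample a family, whose size is a power of two and is $O(\log n)$, that is $(k,\epsilon)$-balanced with probability at least $1-n^{-3}$. Each member can be evaluated on any $M$ items in time $(M+d)\,\mathrm{polylog}\,n$.*

*Proof.* Take $\Delta$ independent uniform polynomials of degree less than $2d$ over the binary field of size $\max\{n,\lambda k\}$, and truncate their values to $\log(\lambda k)$ bits. Fast multipoint evaluation [25] gives the time bound.

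On a set of at most $2d$ items, all values are independent and uniform. For one function, the expected value of $\mathrm{col}$ on a $k$-set is at most $k/\lambda$. For $X$ as in (B2), the expected deviation is at most $\sqrt{K|X|}\le\epsilon|X|/4$.

Changing one value changes either quantity by at most 2. By McDiarmid's inequality, its average over the $\Delta$ functions exceeds $\epsilon|X|$ with probability at most $\exp(-\epsilon^2\Delta|X|/8)$. There are at most $n^x$ sets of size $x$ and $O(\log n)$ choices of $K$. A union bound finishes the proof for a suitable $\Delta=O(\log n)$. ∎

From now on, fix the absolute constants
$$\epsilon=2^{-26},\quad\lambda=16/\epsilon^2,\quad\gamma=2^{-18},\quad\delta=\gamma/\lambda^2,\quad\epsilon_0=\delta/32,\quad\lambda_0=16/\epsilon_0^2.$$
For every power of two $k\le2d$, fix a $(k,\epsilon)$-balanced family $\mathcal H_k$ and a $(k,\epsilon_0)$-balanced family $\mathcal H^0_k$. By repeating members, we give them a common size $\Delta\ge\log n$ that is a power of two.

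### B. Probing a set

A probe has three parameters, all powers of two: a scale $\sigma\le d$, a window parameter $\mu\le\sigma$, and a capacity $\ell\ge\lambda$. Put
$$N=\lambda\sigma,\qquad K=\max\{1,\sigma/(128\ell)\},\qquad W=\min\{N,2\lambda\mu\}.$$
A *reference* is a pair $(h,c)$, where $h\in\mathcal H_\sigma$ and $c$ is one of its $K$-cells. There are $\Delta K$ references. Reading positions modulo $N$, define the arc
$$A(a,i)=h^{-1}(\{a,a+1,\dots,a+i-1\}).$$

The *probe* of $S\subseteq[n]$ with reference $(h,c)$ consists of the tests
$$A(a,i)\cup S\quad\text{and}\quad A(a,i)\setminus S,$$
for all positions $a$ of $c$ and all $0\le i\le W$. It has $2(W+1)N/K=O(\mu\ell)$ tests. We read a probe by one of two rules.

**Boolean rule.** Answer 1 if, for some $a$ and $i$, the test $A(a,i)\cup S$ is reported positive and $A(a,i)\setminus S$ is reported negative. Otherwise answer 0.

**Counting rule.** This rule uses an estimate $\hat D$. A *voter* is a position $a$ of $c$ whose bucket meets $\hat D\setminus S$. Let $i^+$ and $i^-$ be the least indices for which
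$$P^+=A(a,i^+)\cup S\quad\text{and}\quad P^-=A(a,i^-)\setminus S$$
are reported positive. The vote is 0 if both indices exist and $|\hat D\cap P^+|=|\hat D\cap P^-|$, and it is 1 otherwise. Answer 1 if more than half of the votes are 1, and otherwise answer 0.

The counting rule works because $P^+$ and $P^-$ usually both contain exactly $\theta$ defectives. They differ only in $S$ and in a short arc, so all mistakes of $\hat D$ in their long common part cancel.

**Definition 2.** Given $D$, $\hat D$, $\theta$ and a rule, put $Z=D\triangle\hat D$. A reference is *good* if the rule answers $|S\cap Z|$ whenever $w(S)\le\ell$, $|S\cap Z|\le1$, and the probe of $S$ has fewer than $\ell/\lambda$ errors.

**Lemma 3.** *Suppose that $\sigma/16\le s\le\sigma$ and that*
$$\mu=\sigma\quad\text{or}\quad\max\{64\theta,128\ell\}\le\mu<\sigma.\tag{6}$$
*At least $19/20$ of the references are good in each of the following cases.*

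*(a) The rule is Boolean, $\hat D=\emptyset$, and $\ell=\lambda$.*

*(b) The rule is counting, $128\ell\le\sigma$, $\ell<\theta\le s-\ell$, and $|Z|\le\gamma\sigma/\ell$.*

*Proof.* Call a $J$-cell *typical* if it contains between $s/(2J)$ and $3s/(2J)$ defectives. If $J=1$ or $J\le\sigma/(16\lambda)$, the expected fraction of atypical $J$-cells is at most $2\epsilon$, by (B2).

Discard a reference $(h,c)$ if $c$ is atypical. If $\mu<\sigma$, put $J=\sigma/\mu\le K$, and also discard it if the $J$-cell cyclically following the one containing $c$ is atypical. So far we have discarded a fraction at most $4\epsilon$.

Let $a$ be a position of a remaining cell. If $\mu=\sigma$, then $A(a,W)=[n]$. Otherwise $A(a,W)$ contains the following $J$-cell, and hence at least $s/(2J)\ge\mu/32\ge2\theta$ defectives. Consequently
$$w(A(a,W))\ge\theta\ \text{ in case (a)},\qquad w(A(a,W))\ge\theta+\ell\ \text{ in case (b)}.\tag{7}$$

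For each $h$, list the defectives as $j_1,\dots,j_s$ in order of position, breaking ties arbitrarily. Read the indices modulo $s$. Call a defective *colliding* if its bucket contains another defective. By (B1), the expected number of colliding defectives is at most $\epsilon\sigma$.

*Case (a).* Call an index $p$ *clean* if neither $j_p$ nor $j_{p+\theta-1}$ is colliding. In expectation, at most $2\epsilon\sigma$ indices are not clean. The expected number of typical cells with no clean index is therefore at most $2\epsilon\sigma/(s/(2K))\le64\epsilon K$. Discard those references too. The total discarded fraction is at most $68\epsilon<1/20$.

In a remaining cell, choose a clean $p$ and put $a=h(j_p)$. By (7), some $1\le i\le W$ satisfies
$$w(A(a,i-1))=\theta-1,\qquad w(A(a,i))=\theta.$$
Since $\ell/\lambda=1$, we need only consider probes without errors.

Suppose that $S$ contains a defective $j$. If $j\in A(a,i)$, the pair of tests at $(a,i)$ makes the rule answer 1. Otherwise the pair at $(a,i-1)$ does. If $S$ contains no defective, the two outcomes in every pair agree, and the rule answers 0.

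*Case (b).* Now $K=\sigma/(128\ell)$, and a typical cell contains between $4\ell$ and $192\ell$ defectives. If these are $j_{b+1},\dots,j_{b+w(c)}$, define the *end zone* of $c$ as
$$Y_c=\{j_{b+p}:\theta-\ell\le p\le\theta+193\ell\}.$$
A given defective lies in the end zones of at most 49 typical cells. Indeed, the index sets $\{b+1,\dots,b+4\ell\}$ of those cells are disjoint and lie within $198\ell$ consecutive residues.

For each $y\in Z$, *mark* the first defective met when moving around the cycle from position $h(y)$, including that position. Discard a reference with a typical cell $c$ in either of the following situations.

- The set $c\cup Y_c$ contains at least $\ell/2$ colliding defectives. In expectation, this affects at most $50\epsilon\sigma/(\ell/2)=12800\epsilon K$ cells.
- The cell $c$ meets $Z$, or $Y_c$ contains a marked defective. This affects at most $50|Z|\le6400\gamma K$ cells.

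The total discarded fraction is at most $12804\epsilon+6400\gamma<1/20$.

Fix a remaining reference and a set $S$ as in Definition 2. Since $c\cap Z=\emptyset$, the voters are the positions of $c$ whose buckets meet $D\setminus S$. There are more than $4\ell-\ell-\ell/2=5\ell/2$ of them.

For a voter $a$, let $j^+(a)$ and $j^-(a)$ be the $(\theta-w(S))$-th and the $\theta$-th elements of $D\setminus S$ met from position $a$. Both exist and lie in $A(a,W)$, because $w(S)\le\ell<\theta$ and (7) holds. If the tests of this voter have no errors, the arcs $A(a,i^+)$ and $A(a,i^-)$ end at the buckets of $j^+(a)$ and $j^-(a)$, respectively.

Among all defectives met from $a$, both elements have rank between $\theta-\ell$ and $\theta+\ell$. At most $192\ell$ defectives of $c$ precede position $a$. So both elements, and all defectives between them, belong to $Y_c$. An element of $Z$ in $A(a,i^-)\setminus A(a,i^+)$ would mark one of these defectives. For a voter without errors, we conclude that
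$$Z\cap\big(A(a,i^-)\setminus A(a,i^+)\big)=\emptyset.\tag{8}$$

The map $a\mapsto j^+(a)$ is injective. To see this, note that the first element of $D\setminus S$ met from $a$ lies in bucket $a$, and that $j^+(a)$ is obtained from it by a fixed shift in the cyclic order of $D\setminus S$. The same holds for $j^-$. Hence fewer than $\ell$ voters have a colliding $j^+(a)$ or $j^-(a)$. Fewer than $\ell/\lambda\le\ell/4$ voters have an erroneous test. The other voters form a strict majority.

For each of these other voters, $w(P^+)=w(P^-)=\theta$. Write $z(X)=|D\cap X|-|\hat D\cap X|$. Using $i^+\le i^-$ and (8), we obtain
$$|\hat D\cap P^-|-|\hat D\cap P^+|=z(P^+)-z(P^-)=z(S).$$
Since $|S\cap Z|\le1$, we have $|z(S)|=|S\cap Z|$. All these voters are therefore correct. ∎

### C. Improving an estimate

A *stage* is a collection of probes with the same parameters $\sigma,\mu,\ell$ and the same rule. It uses a family $\mathcal G$ of functions $[n]\to\mathbb Z_q$, a target $k'$ for the size of the residual, and a number $K'$ of references per round. Table II defines the three types.

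**Table II.** Parameters of a stage.

| Type | Rule and parameters | $\mathcal G$ | $q$ | $k'$ | $K'$ |
|---|---|---|---|---|---|
| initial | Boolean, $\ell=\lambda$, $\mu=\sigma$ | $\mathcal H^0_{2k}$ with $k=\sigma$ | $2\lambda_0k$ | $\max\{1,\delta\sigma\}$ | $\max\{1,k'/\lambda_0\}$ |
| halving | counting, $\lambda^2\le\ell\le\gamma\sigma/2$ | $\mathcal H_{2k}$ with $k=\gamma\sigma/\ell$ | $2\lambda k$ | $k/2$ | $\max\{1,k'/\lambda\}$ |
| final | Boolean with $\ell=\lambda$, or counting with $\ell\le\gamma\sigma$ | $\mathcal U_q$ | $32\lambda\sigma/\ell$ | $1$ | $1$ |

In every type, $q\ell=\Theta(\sigma)$ and $K'$ divides $K$. In the first two types, $K/K'=O(1)$ and $k'\ell=\Theta(\sigma)$.

Split the references into groups of size $K'$. Let $R$ be the least power of two with
$$R\ge\max\Big\{|\mathcal G|,\ \frac{\Delta K}{K'},\ \frac{10\lambda e}{\rho L\ell k'}\Big\}.\tag{9}$$
The stage has $R$ rounds. Round $r$ receives one function $g_r\in\mathcal G$ and one group of references. We cycle through both lists simultaneously, so all functions occur equally often and all groups occur equally often.

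The $K'$ references of a round are assigned one to each $K'$-cell of $g_r$. For every position $b\in\mathbb Z_q$ and every $i\in[L]$, we probe
$$S_{r,b,i}=\{j\in[n]:g_r(j)=b,\ C(j)_i=1\},$$
using the reference assigned to the cell containing position $b$. None of these tests depends on $\hat D$.

To *run* the stage on $\hat D$, apply the rule to all its probes and decode the $L$ answers of each pair $(r,b)$ by Theorem 1. If the result is an item $j\in[n]$ with $g_r(j)=b$, then round $r$ *reports* $j$. Let $Z'$ be the set of items reported in more than $R/2$ rounds. The new estimate is $\hat D\triangle Z'$, and its residual is $Z\triangle Z'$.

**Lemma 4.** *(i) Under the hypotheses of Lemma 3, every stage satisfies $|Z\triangle Z'|<k'$.*

*(ii) An initial stage with $\sigma>16s$ satisfies $|Z'|<\sigma/4$.*

*Proof.* Call $(r,b)$ *corrupted* if its $L$ probes contain at least $\rho L\ell/\lambda$ errors in total. By (9), at most $Rk'/10$ pairs are corrupted.

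For an item $j$ and a round $r$, consider four events.

- **(F1)** The bucket of $j$ under $g_r$ meets $Z\setminus\{j\}$.
- **(F2)** This bucket contains more than $\ell$ defectives.
- **(F3)** Its reference is not good.
- **(F4)** The pair $(r,g_r(j))$ is corrupted.

Suppose that none occurs. Then fewer than $\rho L$ probes of the bucket have $\ell/\lambda$ or more errors, and all its other probes are answered correctly. The answers decode to $j$ if $j\in Z$, and to 0 otherwise. Thus every $j\in Z\triangle Z'$ meets one of the four events in at least half of the rounds.

*Final stages.* In both cases of Lemma 3, $|Z|\le\lambda\sigma/\ell$. Fix any item $j$. By (2), event (F1) occurs in a fraction at most $3|Z|/q\le3/32$ of the rounds. Event (F2) requires at least $\ell$ defectives other than $j$ in the bucket. By (2) and Markov's inequality, its fraction is at most $3\sigma/(q\ell)\le3/32$. The fractions for (F3) and (F4) are at most $1/20$ and $1/10$. The sum is less than $1/2$, so $Z'=Z$.

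*Initial and halving stages.* Let $\epsilon'$ be $\epsilon_0$ or $\epsilon$, respectively. In both types,
$$|Z|\le k,\qquad32\epsilon'k\le k'\le k.$$
Suppose that $Z\triangle Z'$ has a subset $X$ of size $k'$. We bound, on average over the rounds, the number of items of $X$ that meet an event.

By (B1), on average at most $2\epsilon'k\le k'/16$ items of $X$ share a bucket with another element of $X\cup Z$. Set these aside. This accounts for (F1), and the remaining items of $X$ lie in distinct buckets. Hence on average at most $k'/10$ of them meet (F4).

In an initial stage $Z=D$, so no remaining item meets (F2). In a halving stage,
$$\lambda q=2\lambda^2\gamma\sigma/\ell\le2\gamma\sigma\le s,\qquad s/q\le\ell/(2\lambda\gamma)\le\ell/2.$$
So (B2) applies to $D$ with $q$ cells, and each bucket with more than $\ell$ defectives contributes at least $\ell/2$ to the deviation. The average number of such buckets is at most $2\epsilon\sigma/\ell=k'/64$.

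Finally, let $\pi_r$ be the fraction of the references of round $r$ that are not good. At most $\pi_rk'+\mathrm{dev}_{K'}(g_r,X)$ items of $X$ meet (F3) in that round. Either $K'=1$ or (B2) applies to $X$. The average is therefore at most $(1/20+\epsilon')k'$.

The four bounds sum to less than $k'/2$. This contradiction proves (i).

For (ii), note that a Boolean probe without errors answers 0 on a set without defectives, whatever the reference. Thus an uncorrupted bucket without defectives reports nothing. There are at most $R(s+k'/10)$ reports in all, so $|Z'|\le2s+k'/5$. Here $s<\sigma/16$ and $k'\le\sigma/16$, which gives $|Z'|<\sigma/4$. ∎

### D. Encoding procedure

For each power of two $\sigma\le d$, the design contains the initial stage at scale $\sigma$. If $\sigma\ge1/\delta$, it also contains the following tests.

1. **Calibration tests.** For each power of two $J$ with $2\le J\le\sigma/(16\lambda)$, test all $J$-cells of all $h\in\mathcal H_\sigma$. Repeat this list $\max\{1,\lceil10e/(\Delta J)\rceil\}$ times.

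2. **Blocks.** There is a block $(\sigma,m)$ for every power of two $m$ with
$$16\lambda\le m\le\min\{\sigma,\max\{16\lambda,192u\}\}.$$
Its stages use $\mu=\min\{\sigma,128m\}$.
   - If $m<1/\delta$, the block is one final stage with the Boolean rule.
   - If $m\ge1/\delta$, it has a halving stage for each power of two $\ell$ with $\lambda^2\le\ell<\gamma m$, in increasing order. These are followed by a final stage with the counting rule and $\ell=\gamma m$.

Lastly, we add the complement of every test above.

### E. Decoding procedure

At a given scale, call $J$ *positive* if more than half of its calibration tests are reported positive. Algorithm 1 first estimates the number of defectives, then estimates the threshold, and then removes the residual.

**Algorithm 1.** *Input:* the reported outcomes. *Output:* the defective set.

1. Run each initial stage on $\emptyset$, obtaining estimates $\hat D_\sigma$.
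2. Choose the largest $\sigma$ with $|\hat D_\sigma|>\sigma/4$. If $\sigma<1/\delta$, return $\hat D_\sigma$.
3. If $J=2$ is not positive at scale $\sigma$, then from now on replace each outcome by the negated outcome of the complementary test.
4. Using the current outcomes, let $J$ be the largest positive value at scale $\sigma$, or $J=1$ if there is none. Put $m=\sigma/J$.
5. If $m<1/\delta$, run the single stage of block $(\sigma,m)$ on $\emptyset$ and return the result.
6. Otherwise, start from $\hat D_\sigma$, run the stages of block $(\sigma,m)$ in order, and return the last estimate.

### F. Correctness of the decoding procedure

*Steps 1 and 2.* Whenever $\sigma/16\le s\le\sigma$, Lemma 4(i) gives
$$|D\triangle\hat D_\sigma|\le\delta\sigma.\tag{10}$$
In particular, the scale with $\sigma/2<s\le\sigma$ satisfies the condition in Step 2. By Lemma 4(ii), no scale above $16s$ does. The chosen scale therefore satisfies $\sigma/16\le s\le\sigma$, and (10) holds for it. If $\sigma<1/\delta$, then $\hat D_\sigma=D$. Assume from now on that $\sigma\ge1/\delta$.

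*Steps 3 and 4.* By (B2), all but a fraction $4\epsilon$ of the calibration tests for $J$ contain between $3s/(4J)$ and $5s/(4J)$ defectives. At most a tenth of these tests are erroneous. So, at any threshold $\theta$,
$$J\text{ positive}\ \Rightarrow\ \theta\le\frac{5s}{4J},\qquad J\text{ not positive}\ \Rightarrow\ \theta>\frac{3s}{4J}.\tag{11}$$

If Step 3 keeps the outcomes, then $\theta\le5s/8$. Otherwise $\theta>3s/8$, and by (1) the new outcomes correspond to the threshold $s-\theta+1$, still with at most $e$ errors. This threshold is less than both $5s/8+1$ and $5u/3+1$. Write $\theta$ for the threshold in force after Step 3. Since $s\ge8$, in both cases
$$1\le\theta\le\min\{3s/4,\,3u\}.$$

Apply (11) to the value $J$ chosen in Step 4, using $\theta\le s$ if $J=1$. Apply it also to $2J$ if $J<\sigma/(16\lambda)$. We obtain
$$\theta\le2m,\qquad\text{and}\qquad m=16\lambda\ \text{ or }\ m<64\theta.\tag{12}$$
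Thus block $(\sigma,m)$ is in the design. All its stages have $\ell\le m$, so they satisfy (6).

*Steps 5 and 6.* If $m<1/\delta$, case (a) of Lemma 3 applies, and Lemma 4(i) shows that Step 5 returns $D$.

Otherwise $m>16\lambda$, and hence $m<64\theta$. Every stage of the block has $\ell\le\gamma m$. It follows that
$$128\ell\le\sigma,\qquad\ell<\theta,\qquad\theta+\ell\le3s/4+16\gamma s\le s.$$
The remaining hypothesis of Lemma 3(b) is $|Z|\le\gamma\sigma/\ell$. For the first stage, $\ell=\lambda^2$ and this is (10). By Lemma 4(i), each halving stage establishes it for $2\ell$. The final stage therefore returns $D$.

### G. Number of tests and decoding complexity

Put $\Phi=e+d\Delta\log n$. A stage has $O(RqL\mu\ell)=O(RL\sigma\mu)$ tests.

- For initial and halving stages, (9) gives $R=O(\Delta+e/(\sigma L))$. Each has $O(\mu\Phi)$ tests.
- For final stages, $R=O(\Delta\sigma/\ell+e/(\ell L))$, and $\mu/\ell=O(1)$ in every block. Each has $O(\sigma\Phi)$ tests.
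- The calibration tests at scale $\sigma$ number $O(\Delta\sigma+e\log\sigma)=O(\sigma\Phi)$.

Block $(\sigma,m)$ thus has $O((\sigma+m\log m)\Phi)$ tests. At scale $\sigma$, there are $O(\log2u)$ values of $m$, and $\sum_m m\log m=O(\sigma\log2u)$. Summing over the powers of two $\sigma\le d$ gives $t=O(d\Phi\log2u)$.

If the threshold is known to equal $u$, most blocks can be omitted. Step 3 switches outcomes only if $\sigma\le16s<43u$, and the blocks at these scales have $O(u\Phi\log2u)$ tests in total. At any other scale, (12) gives $u/2\le m\le\max\{16\lambda,64u\}$, which leaves $O(1)$ blocks. There are $O(\log(2d/u))$ such scales, each costing $O((\sigma+u\log2u)\Phi)$ tests.

We now bound the decoding time. The Boolean rule and the calibration take time linear in their tests. Decoding a word of $L$ answers and recording a report take time $\mathrm{polylog}\,n$.

In a counting stage, $|\hat D|\le2\sigma$. For each $h\in\mathcal H_\sigma$, store the prefix sums of the bucket counts of $\hat D$. In each round, form the lists $\hat D\cap S_{r,b,i}$ and sort each by the function of its reference. These lists have total length $O(\sigma L)$, while the round has $\Omega(\sigma L)$ tests. Since $R\ge\Delta$, all this preparation costs $\mathrm{polylog}\,n$ per test. A vote then requires scanning its own outcomes and making $O(1)$ prefix-sum lookups and binary searches.

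Within a stage, each balanced function is evaluated on $O(1)$ batches, namely $\hat D$ and the candidates decoded in the rounds that use it. The algorithm runs $O(\log2d)$ stages. An overhead of $d\,\mathrm{polylog}\,n$ per batch therefore adds only $d\Delta\,\mathrm{polylog}\,n$. Values of functions in $\mathcal U_q$ are computed from the generator matrix in time $\mathrm{polylog}\,n$. We have proved the following result.

**Theorem 4.** *Let $1\le u\le d\le n$ and $e\ge0$. Suppose that the families $\mathcal H_k$ and $\mathcal H^0_k$ have common size $\Delta\ge\log n$, a power of two, and that each member can be evaluated on $M$ items in time $(M+d)\,\mathrm{polylog}\,n$. Then the design of Section IV-D has*
$$t=O\big(d\,(e+d\Delta\log n)\log2u\big)$$
*tests. For every threshold $1\le\theta\le u$, every $D$ with $\theta\le|D|\le d$, and every pattern of at most $e$ errors, Algorithm 1 returns $D$ in time $t\cdot\mathrm{polylog}\,n$, without being given $\theta$ or $|D|$.*

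*If only the threshold $\theta=u$ must be handled, the same conclusion holds with*
$$t=O\Big(\big(d+u\log(2u)\log(2d/u)\big)(e+d\Delta\log n)\Big).$$
*All implied constants are absolute.*

### H. Instantiations

**Corollary 1** (deterministic construction). *For every fixed $0<\beta\le1$, the guarantee of Theorem 4 for all thresholds up to $u$ holds with*
$$t=O(de\log2u)+d^{2+\beta}(\log n)^{O(\log(2/\beta))}.$$
*It also holds with*
$$t=O(de\log2u)+d^2(\log n)^{O(\log\log4d)}.$$
*In both cases, after deterministic preprocessing in time $\mathrm{poly}(n)$, any entry of the measurement matrix can be computed in time $\mathrm{polylog}\,n$.*

*Proof.* Apply Lemma 1. For the first bound, take $\tau=\min\{\lceil\log(2/\beta)\rceil,\lceil\log\log4d\rceil\}$, so that $d^{2^{1-\tau}}\le\max\{d^\beta,4\}$. For the second, take $\tau=\lceil\log\log4d\rceil$.

The preprocessing constructs the required finite fields and $O(\log2d)$ codes from Theorem 2, each with $q\le32d$. Whether item $j$ belongs to a given test is determined by $h(j)$, $g_r(j)$ and $C(j)$. ∎

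**Corollary 2** (randomized construction). *One can sample a design with*
$$t=O\big(d(e+d\log^2n)\log2u\big)$$
*tests that, with probability at least $1-1/n$, satisfies the guarantee of Theorem 4 simultaneously for all thresholds up to $u$, all admissible defective sets and all patterns of at most $e$ errors.*

*Proof.* Apply Lemma 2 to each of the $2(\log2d+1)\le n^2$ families and take a union bound. Then $\Delta=O(\log n)$. ∎

At the error level $e=\Theta(d\log(n/d))$ of [10], Corollary 2 uses $O(d^2\log^2n\log2u)$ tests and decodes in time $d^2\,\mathrm{polylog}\,n$.

### I. Optimality of the error term

For fixed $u$, a lower bound of $\Omega(de)$ appears in [6]. The following counting arguments track the dependence on $u$.

**Theorem 5.** *Let $2\le d<n$ and $1\le u\le d$. Consider a design with $t$ tests that identifies every admissible defective set despite $e$ errors.*

*(i) If it does so at every threshold $\theta\le u$, even with $\theta$ given to the decoder, then*
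$$t\ge(2e+1)\,d\sum_{\theta=1}^{\min\{u,d-1\}}\frac1\theta.$$

*(ii) If it does so at threshold $u$, then*
$$t\ge(2e+1)\max\Big\{d-u,\ \frac u3\sum_{r=1}^{d-u+1}\frac1r\Big\}.$$

*Proof.* Any two admissible sets must be distinguished by at least $2e+1$ tests.

(i) Fix a $d$-set $D$ and a threshold $\theta\le\min\{u,d-1\}$. A test $T$ distinguishes $D$ from $D\setminus\{j\}$ only if $j\in T$ and $|T\cap D|=\theta$. Each such test serves $\theta$ choices of $j$. So at least $(2e+1)d/\theta$ tests have $|T\cap D|=\theta$. Summing over $\theta$ proves (i).

(ii) Along a nested chain of sets of sizes $u,\dots,d$, each outcome changes at most once. This gives the first bound.

For the second, order $d+1$ items uniformly at random, and let $U_r$ consist of the first $u+r$. Choose $\lfloor(u+r)/2\rfloor\ge(u+r)/3$ disjoint pairs $\{j,j'\}$ in $U_r$. A test distinguishes $U_r\setminus\{j\}$ from $U_r\setminus\{j'\}$ only if it meets $U_r$ in exactly $u$ items and omits one of $j,j'$. It therefore serves at most $r$ pairs. Hence at least $(2e+1)(u+r)/(3r)$ tests meet $U_r$ in exactly $u$ items.

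Given $U_r$, each of these tests contains the last item of $U_r$ with probability $u/(u+r)$. In that event, its $u$-th item arrives at time $u+r$. For a given test, this happens for at most one $r$. Taking expectations and summing over $r$ gives the second bound. ∎

By part (i), the first bound of Theorem 4 is order-optimal whenever $e\ge d\Delta\log n$. By part (ii), the second bound is order-optimal in the same range of $e$ if $u\le d/\log^2(2d)$, or if $u/d$ is bounded away from 0 and 1.

## V. Conclusion

Gap-free threshold group testing admits deterministic non-adaptive designs with $O(de\log2u)+d^{2+\beta}\,\mathrm{polylog}\,n$ tests and decoding time nearly linear in that number. One design serves all thresholds up to $u$, and its error term is optimal.

Several questions remain. Explicit balanced families of polylogarithmic size would remove the factor $d^\beta$. Our lower bounds do not determine the number of noiseless tests needed for a single growing threshold. Finally, the counting probe needs outcomes that change at an exact count, so a positive gap would require a further idea.

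## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

[3] E. Porat and A. Rothschild, "Explicit non-adaptive combinatorial group testing schemes," ICALP, 2008; arXiv:0712.3876.

[4] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," FOCS, 2020; arXiv:2006.08420.

[5] H.-B. Chen and H.-L. Fu, "Nonadaptive algorithms for threshold group testing," *Discrete Appl. Math.*, vol. 157, 2009.

[6] M. Cheraghchi, "Improved constructions for non-adaptive threshold group testing," *Algorithmica*, vol. 67, 2013; arXiv:1002.2244.

[7] A. D'yachkov, V. Rykov, C. Deppe and V. Lebedev, "Superimposed codes and threshold group testing," in *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 2013.

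[8] G. De Marco, T. Jurdziński, M. Różański and G. Stachowiak, "Subquadratic non-adaptive threshold group testing," FCT, 2017.

[9] T. V. Bui, M. Kuribayashi, M. Cheraghchi and I. Echizen, "Efficiently decodable non-adaptive threshold group testing," arXiv:1712.07509.

[10] T. V. Bui, M. Kuribayashi, M. Cheraghchi and I. Echizen, "Improved encoding and decoding for non-adaptive threshold group testing," arXiv:1901.02283.

[11] T. V. Bui, M. Cheraghchi and I. Echizen, "Improved non-adaptive algorithms for threshold group testing with a gap," arXiv:2001.01008.

[12] T. V. Bui, Y. M. Chee and V. K. Vu, "Efficient designs for threshold group testing without gap," arXiv:2405.05827.

[13] R. van der Hofstad, N. Müller and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353.

[14] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127.

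[15] T.-K. Tran, D. McMorrow and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448.

[16] D. E. Knuth, "Efficient balanced codes," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[17] A. C. Gilbert, M. J. Strauss, J. A. Tropp and R. Vershynin, "One sketch for all: Fast algorithms for compressed sensing," STOC, 2007.

[18] P. Indyk, "Explicit constructions for compressed sensing of sparse signals," SODA, 2008.

[19] S. Cai, M. Jahangoshahi, M. Bakshi and S. Jaggi, "GROTESQUE: Noisy group testing (quick and efficient)," arXiv:1307.2811.

[20] M. Cheraghchi and J. Ribeiro, "Simple codes and sparse recovery with fast decoding," arXiv:1901.02852.

[21] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[22] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

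[23] A. Wigderson and D. Zuckerman, "Expanders that beat the eigenvalue bound: Explicit construction and applications," *Combinatorica*, vol. 19, 1999.

[24] A. Srinivasan and D. Zuckerman, "Computing with very weak random sources," *SIAM J. Comput.*, vol. 28, 1999.

[25] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013, ch. 10.
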